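# Over-the-Air Federated Learning with Interfering Personal Surfaces: A Polylogarithmic Price of Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personal reconfigurable intelligent surfaces (RIS) support over-the-air federated learning (OTA-FL) by giving each client its own beam. Their analysis has assumed that no surface affects another client. We remove this assumption. For $m$ clients and arbitrary cross-links, one passive configuration gives every client an $\Omega(1/\log^3 m)$ fraction of its interference-free power gain. The best earlier guarantee known to us is $1/m$. The result also covers elements shared in arbitrary proportions, and in that generality a loss of order $\sqrt{\log m}$ is unavoidable. A decentralized version uses one-bit feedback, needs no knowledge of the cross-links, and allows mutual coupling and multiple reflections. As a consequence, convergence guarantees for isolated personal surfaces carry over to interfering ones with a polylogarithmic increase in channel noise.

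## 1. Introduction

In federated learning (FL) [1], clients train a common model by repeatedly sending updates to a parameter server (PS). Over-the-air FL [2] lets the wireless channel add these updates. To keep the sum unbiased, each client inverts its own channel, so the weakest channel sets the aggregation noise for everyone. Personalized models that are regularized toward the global model [3] inherit this noise.

Mao and Yener [4] proposed to personalize the physical layer too, by giving each client an RIS that only it controls. They assume that the other surfaces have a negligible effect on each client. Without this assumption, a surface tuned for its owner can put a neighbor in a deep fade, and the neighbor's correction can do the same to a third client. Cross-links have been treated by iterative optimization [5], and multiple surfaces by blind beamforming [6]. These works do not show that all clients can keep their gains at once on arbitrary channels.

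The closest worst-case results lose a factor of $m$ or address a different constraint. Randomized rounding for multicast beamforming has an approximation factor of order $m$ [7]. Ball's plank theorem [8], in the form stated in [9], concerns a real $m\times m$ matrix $\mathbf G$ with unit diagonal. For every $\mathbf b$, it gives $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|_2\le\sqrt m$ and $|(\mathbf G\boldsymbol\zeta+\mathbf b)_i|\ge1$ for all $i$. Passivity constrains $\|\boldsymbol\zeta\|_\infty$, so this yields a power loss of $m$. Ball's complex plank theorem [10] also constrains only the total power. Nazarov's theorem [11] bounds each coordinate, but requires a near-orthogonality condition on the channels.

In this paper, we reduce the loss from $m$ to $O(\log^3m)$ with no condition on the cross-links. In matrix form, **for every complex matrix with unit diagonal and every $\mathbf b$, there is a complex $\boldsymbol\zeta$ with**
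$$
\|\boldsymbol\zeta\|_\infty=O(\log^{3/2}m),\qquad |(\mathbf G\boldsymbol\zeta+\mathbf b)_i|\ge1\quad\text{for all }i .
$$
Specifically, we propose $\mathsf{ROAM}$ (**R**andom **O**ne-bit **A**djustment of **M**etasurfaces), in which a client with a weak channel adds a small copy of its own beam with a random phase. We prove that these uncoordinated corrections stop, and that each client makes only polylogarithmically many. Two constructions show that the losses in our theorems cannot be replaced by constants.

Several ingredients have precedents. Subharmonicity and the maximum principle were used for complex planks in [12, 13]. Randomizing only violated constraints recalls Moser and Tardos [14], and random perturbation with one-bit feedback appears in [15]. Our moment estimate is Khas'minskii's argument [16]. The new step is to track a separate potential for each client, which no other client's move can decrease in expectation.

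## 2. System Model

We consider $m\ge2$ clients, a single-antenna PS, and $M$ reflecting elements in total. A *configuration* is a vector $\boldsymbol\theta\in\mathbb C^M$ with $\|\boldsymbol\theta\|_\infty\le1$. Thus elements may attenuate as well as shift phase; Corollary 2 treats the phase-only elements of [4]. Channels are fixed within a learning round. The PS receives
$$
\mathbf y=\sum_{i\in[m]}h_i(\boldsymbol\theta)\mathbf x_i+\mathbf z,\qquad \mathbb E\|\mathbf x_i\|^2\le P, \tag{1}
$$
where $\mathbf z$ is white Gaussian noise of variance $\sigma_c^2$.

In the *single-reflection model*,
$$
h_i(\boldsymbol\theta)=b_i+\mathbf g_i^H\boldsymbol\theta . \tag{2}
$$
Here $b_i$ is the direct link and $\mathbf g_i\in\mathbb C^M$ is the cascaded channel through all the surfaces. In [4], $\mathbf g_i$ vanishes outside RIS $i$. We allow every $b_i$ and $\mathbf g_i$.

Client $i$ has a beam $\mathbf u_i\in\mathbb C^M$. The beams are *admissible* if
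$$
\sum_{i\in[m]}|u_{i,n}|^2\le1\qquad\text{for every element }n. \tag{3}
$$
They are *personal* if their supports are also disjoint. In general, $|u_{i,n}|^2$ is client $i$'s share of element $n$. In model (2), the *nominal gain* of client $i$ is $A_i=|\mathbf g_i^H\mathbf u_i|$, which we assume positive. For a phase-aligned personal beam, this is the full gain of RIS $i$ in isolation. A beam designed from imperfect channel estimates is also allowed, and $A_i$ is then its true gain.

The *price of interference* of a configuration is
$$
\Gamma(\boldsymbol\theta)=\max_{i\in[m]}\frac{A_i^2}{|h_i(\boldsymbol\theta)|^2}. \tag{4}
$$
With equal nominal gains and aggregation weights, the noise variance under channel inversion is exactly $\Gamma(\boldsymbol\theta)$ times its nominal value. Let $\Gamma^*(m)$ be the supremum of $\min_{\boldsymbol\theta}\Gamma(\boldsymbol\theta)$ over all $M$, all channels (2), and all admissible beams.

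We also consider nonlinear channels. With coupling and multiple reflections, multiport models (see, e.g., [17]) have the form
$$
h_i(\boldsymbol\theta)=b_i+\mathbf r^T(\mathbf I-\boldsymbol\Theta\mathbf S)^{-1}\boldsymbol\Theta\mathbf t_i,\qquad \boldsymbol\Theta=\operatorname{diag}(\boldsymbol\theta),\quad\|\mathbf S\|\le1. \tag{5}
$$
These functions are holomorphic for $\|\boldsymbol\theta\|_\infty<1$. For nonlinear channels, $A_i>0$ denotes the lower bound in Assumption 2 below.

## 3. Algorithm Design

Fix a step size $s\in(0,1/4]$ and thresholds $\tau_i=sA_i/6$. After each pilot slot, client $i$ receives one bit, called its *flag*. The flag must be raised if $|h_i|<\tau_i/2$ and must not be raised if $|h_i|>\tau_i$. Between these levels it may depend arbitrarily on the past, which accommodates bounded measurement errors.

> **Algorithm 1: Random One-bit Adjustment of Metasurfaces ($\mathsf{ROAM}$)**
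>
> Initialize $\boldsymbol\theta_0=\mathbf 0$. For $t=0,1,\dots$:
>
> 1. If $\|\boldsymbol\theta_t\|_\infty>1/2$, stop and declare failure.
> 2. If no client is flagged, return $\boldsymbol\theta_t$.
> 3. Choose a nonempty set $S_t$ of flagged clients whose beams have disjoint supports. For personal beams, take all flagged clients.
> 4. Each $i\in S_t$ draws a fresh uniform phase $\phi_{i,t}$, and
> $$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+s\sum_{i\in S_t}e^{\mathrm j\phi_{i,t}}\mathbf u_i .$$

With personal beams, a client changes only its own surface and uses only its own flag.

Step 4 adds to the current setting instead of resampling it. Averaging over the added phase cannot reduce any client's expected log-gain. This limits how often each client moves, and the random phases then keep the accumulated amplitudes small.

## 4. Convergence Analysis

We use the following assumptions on an open set $\Omega\subseteq\mathbb C^M$ containing $\mathbf 0$. The beams are always admissible.

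**Assumption 1.** Each $h_i$ is holomorphic on $\Omega$ and satisfies $|h_i|\le\Lambda A_i$ there, for some $\Lambda\ge1$.

**Assumption 2.** If $\boldsymbol\theta\in\Omega$ and $|h_i(\boldsymbol\theta)|\le A_i$, then $\left|\frac{d}{d\zeta}h_i(\boldsymbol\theta+\zeta\mathbf u_i)\right|_{\zeta=0}\ge A_i$.

Assumption 2 says that a weak client still has control over its channel. It holds automatically in model (2). In a passive network $|h_i|\le1$, so $\ln\Lambda$ is at most of the order of the largest nominal path loss in decibels.

**Theorem 1 (decentralized retuning).** *Let Assumptions 1 and 2 hold on $\Omega=\{\|\boldsymbol\theta\|_\infty<1\}$. For $\epsilon\in(0,1)$, set $\ell=\ln(6M/\epsilon)$ and*
$$
L=2\ln(25\Lambda\ell),\qquad s=\frac1{4\ell\sqrt L}. \tag{6}
$$
*With probability at least $1-\epsilon$, $\mathsf{ROAM}$ returns a configuration with*
$$
\Gamma(\boldsymbol\theta)\le2304\underbrace{\ell^2}_{\text{network size}}\cdot\underbrace{L}_{\text{dynamic range}} .
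$$
*The number $N_i$ of moves of client $i$ satisfies $\mathbb EN_i\le L$ and $\Pr(N_i\ge x)\le2e^{-x/(2L)}$. For personal beams, $M$ may be replaced by $m$.*

The proof rests on a lemma that we will use twice.

**Lemma 1.** *Let Assumptions 1 and 2 hold on $\Omega$. Let $\ell\ge1$, and define $L,s$ by (6). Replace Step 1 by any stopping rule ensuring that, whenever Step 4 is executed,*
$$
\boldsymbol\theta_t+s\sum_{i\in S_t}\zeta_i\mathbf u_i\in\Omega\qquad\text{for all }|\zeta_i|\le1. \tag{7}
$$
*Then $\mathbb EN_i\le L$ for all $i$, so the walk stops almost surely at some $\boldsymbol\theta_\infty$. Moreover,*
$$
\mathbb E\exp\Big(\frac1{2L}\sum_ic_iN_i\Big)\le2\qquad\text{whenever }c_i\ge0,\ \sum_ic_i\le1, \tag{8}
$$
$$
\Pr(|\theta_{\infty,n}|\ge x)\le6e^{-2\ell x}\qquad\text{for all }n\text{ and }x\ge0. \tag{9}
$$

*Proof.* Let $\mathcal F_t$ contain the history up to and including the choice of $S_t$. After stopping, put $S_t=\emptyset$ and keep $\boldsymbol\theta_t$ fixed.

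*One potential per client.* Define
$$
V_i(\boldsymbol\theta)=\ln\big(1+|h_i(\boldsymbol\theta)|/\tau_i\big).
$$
Since $e^{L/2}=25\Lambda\ell$ and $e^{L/2}\ge\sqrt L\ge1$, we have $e^L\ge25\Lambda\ell\sqrt L\ge1+6\Lambda/s$. Hence $0\le V_i\le L$ on $\Omega$.

On every complex line, $\ln|h_i|$ is subharmonic or identically $-\infty$. The function $x\mapsto\ln(1+e^x/\tau_i)$ is convex and increasing, so $V_i$ is subharmonic on every complex line. We claim that
$$
\mathbb E[V_i(\boldsymbol\theta_{t+1})\mid\mathcal F_t]\ge V_i(\boldsymbol\theta_t)+\mathbf 1\{i\in S_t\}. \tag{10}
$$

Average over the phases of the clients in $S_t\setminus\{i\}$, one at a time. By (7) and the sub-mean inequality, each average is at least the value with that client's move omitted. This proves (10) when $i\notin S_t$.

When $i\in S_t$, it remains to average over client $i$'s own move. Let $f(\zeta)=h_i(\boldsymbol\theta_t+s\zeta\mathbf u_i)/\tau_i$. The flag gives $|f(0)|\le1$, and Assumption 2 gives $|f'(0)|\ge6$. On the unit circle,
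$$
1+|f(\zeta)|\ge\left|\frac{f(\zeta)-f(0)}{\zeta}\right|.
$$
The quotient is holomorphic near the closed unit disc and equals $f'(0)$ at the origin. Its mean log-modulus on the circle is therefore at least $\ln6$. Since $V_i(\boldsymbol\theta_t)\le\ln2$, the expected increase is at least $\ln3>1$. This proves (10).

*Number of moves.* Summing (10) from time $t$ and using $0\le V_i\le L$ gives
$$
\mathbb E\Big[\sum_{r\ge t}\mathbf 1\{i\in S_r\}\,\Big|\,\mathcal F_t\Big]\le L. \tag{11}
$$
In particular, $\mathbb EN_i\le L$. Put $q_t=\sum_{i\in S_t}c_i$ and $Q=\sum_tq_t=\sum_ic_iN_i$. Each $q_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\sum_{r\ge t}q_r\mid\mathcal F_t]\le L$. For every integer $k\ge1$,
$$
Q^k\le k!\sum_{t_1\le\dots\le t_k}q_{t_1}\cdots q_{t_k}.
$$
Condition on $\mathcal F_{t_{k-1}}$ to bound the sum over $t_k$ by $L$, and repeat. This gives $\mathbb EQ^k\le k!L^k$. Thus $\mathbb Ee^{Q/(2L)}\le\sum_{k\ge0}2^{-k}=2$, which is (8).

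*Amplitudes.* Fix an element $n$ and take $c_i=|u_{i,n}|^2$, as allowed by (3). For $\omega\in\{\pm1,\pm\mathrm j\}$, let $X_t=\operatorname{Re}(\omega\theta_{t,n})$, and put $\lambda=\sqrt{2/L}/s$. Since $\mathbb Ee^{a\cos\phi}\le e^{a^2/4}$ and $\lambda^2s^2/4=1/(2L)$,
$$
Z_t=\exp\Big(\lambda X_t-\frac1{2L}\sum_{r<t}q_r\Big)
$$
is a nonnegative supermartingale with $Z_0=1$. Fatou's lemma, Cauchy–Schwarz and (8) give
$$
\mathbb Ee^{\lambda X_\infty/2}\le(\mathbb EZ_\infty)^{1/2}\big(\mathbb Ee^{Q/(2L)}\big)^{1/2}\le\sqrt2 .
$$
For at least one of the four values of $\omega$, we have $X_\infty\ge|\theta_{\infty,n}|/\sqrt2$. Also, $\lambda/(2\sqrt2)=2\ell$. Hence $\mathbb Ee^{2\ell|\theta_{\infty,n}|}\le4\sqrt2<6$, and Markov's inequality gives (9). ∎

*Proof of Theorem 1.* Step 1 ensures (7), because a move changes each coordinate by at most $s\le1/4$. By (9), failure has probability at most $6Me^{-\ell}=\epsilon$.

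For personal beams, surface $i$ always carries a scalar multiple of $\mathbf u_i$. The union bound then needs only one element per surface, namely one maximizing $|u_{i,n}|$.

On return no client is flagged, so $|h_i|\ge sA_i/12$ and $\Gamma\le144/s^2=2304\ell^2L$. The bounds on $N_i$ follow from Lemma 1. ∎

Inequality (11) holds whatever the number of interferers and the order of their moves. The strength of the cross-links enters only through $\ln\Lambda$. In the single-reflection model, a controller that knows the channels can remove this dependence, as well as the dependence on $M$.

**Theorem 2 (arbitrary cross-links).** *There is an absolute constant $C$ such that, for all channels (2) and all admissible beams, some configuration satisfies*
$$
|b_i+\mathbf g_i^H\boldsymbol\theta|^2\ge\frac{|\mathbf g_i^H\mathbf u_i|^2}{C\ln^3m}\qquad\text{for every }i\in[m].
$$
*A randomized algorithm finds it in an expected $O(m^2M\log m)$ arithmetic operations, counting phase draws and square roots at unit cost.*

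*Proof. Limiting the dynamic range.* Whenever $A_i<\|\mathbf g_i\|_1/\sqrt m$, replace $\mathbf u_i$ by the vector whose entries have the phases of $\mathbf g_i$ and modulus $1/\sqrt m$. Such a client borrows a $1/m$ share of every element. Now divide all beams by $\sqrt2$. The new beams are admissible, and their gains $A_i'$ satisfy
$$
A_i'\ge A_i/\sqrt2,\qquad A_i'\le\|\mathbf g_i\|_1\le\sqrt{2m}\,A_i'. \tag{12}
$$
A client with $|b_i|\ge2\|\mathbf g_i\|_1$ has $|h_i|\ge\|\mathbf g_i\|_1\ge A_i$ in every configuration, so we discard it. For the remaining clients, let
$$
\Omega=\Big\{\boldsymbol\theta:\sum_n|g_{i,n}||\theta_n|<2\|\mathbf g_i\|_1\ \text{ for all }i\Big\}.
$$
On $\Omega$ we have $|h_i|\le4\|\mathbf g_i\|_1$. Assumptions 1 and 2 therefore hold with gains $A_i'$ and $\Lambda=6\sqrt m$.

*Simulating the walk.* Take $\ell=2\ln(6m)$ in (6). Then $L=O(\log m)$, and $L\le9m$ for $m\ge2$. Define the clipping error
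$$
e_i(\boldsymbol\theta)=\sum_n|g_{i,n}|\,(|\theta_n|-1)_+ .
$$
Simulate $\mathsf{ROAM}$ with the new beams, but let Step 1 declare failure when $e_i>sA_i'/24$ for some $i$. If a step is taken, every point in (7) satisfies
$$
\sum_n|g_{i,n}||\theta_n|\le(1+s/24+s)\|\mathbf g_i\|_1<2\|\mathbf g_i\|_1 .
$$
Thus Lemma 1 applies. Integrating (9) over $x\ge1$ gives
$$
\mathbb Ee_i(\boldsymbol\theta_\infty)\le\frac3\ell e^{-2\ell}\|\mathbf g_i\|_1=12s\sqrt L\,(6m)^{-4}\|\mathbf g_i\|_1 .
$$
By (12), Markov's inequality and a union bound, failure has probability at most
$$
288\,m\sqrt{2mL}\,(6m)^{-4}\le m^{-2}\le1/4 .
$$

*Clipping.* On success, project each coordinate radially onto the unit disc. This changes $h_i$ by at most $e_i\le sA_i'/24$. Before clipping, $|h_i|\ge sA_i'/12$. Afterwards, $|h_i|\ge sA_i/(24\sqrt2)$, so
$$
\Gamma\le1152/s^2=18432\,\ell^2L=O(\log^3m).
$$
A run has at most $mL$ steps in expectation, each costing $O(mM)$. Repeating until success gives the running time. ∎

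Taking $M=m$ and coordinate vectors as beams, and then rescaling, gives the matrix statement of Section 1. We now return to learning.

**Corollary 1 (transfer of learning guarantees).** *Suppose $\Gamma(\boldsymbol\theta)\le\Gamma_0$ in every round and client $i$ knows the scalar $h_i(\boldsymbol\theta)$. Then (1) can reproduce the isolated-surface channel $\sum_iA_i\mathbf x_i+\sqrt{\Gamma_0}\,\mathbf z$ exactly, with no additional transmit power or channel uses.*

*Proof.* Client $i$ multiplies its signal by $A_i/(\sqrt{\Gamma_0}\,h_i)$, which has modulus at most one. The PS multiplies $\mathbf y$ by $\sqrt{\Gamma_0}$. ∎

Every guarantee for global or personalized models over channels of gains $A_i$ therefore holds with $\sigma_c^2$ replaced by $\Gamma_0\sigma_c^2$. In model (2), we may take $\Gamma_0=O(\log^3m)$. If the direct links are weak, so that $|b_i|\le A_i$, comparing with the gains $|b_i|+A_i$ costs another factor of at most four.

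For example, consider averaging $d$-dimensional gradients with second moments at most $G^2$, with all $A_i=A$. Channel inversion adds an error of second moment at most
$$
\Gamma_0\,\frac{d\sigma_c^2G^2}{m^2A^2P}.
$$
The guarantee $\Gamma_0=m$ gives decay $1/m$. Theorem 2 restores the interference-free decay $1/m^2$, up to logarithms.

**Corollary 2 (phase-only elements).** *In model (2), let $\boldsymbol\theta$ be a configuration with $\Gamma(\boldsymbol\theta)\le\Gamma_0$.*

*(a) Two phase-only configurations reproduce its channel exactly, using two channel uses per symbol and the same total energy.*

*(b) Let $\rho^2=\max_n\sum_i|g_{i,n}|^2/A_i^2$. If $\rho\le1/(22\sqrt{\Gamma_0})$, then one phase-only configuration has price at most $4\Gamma_0$.*

*Proof.* Choose $v_n$ perpendicular to $\theta_n$ in the complex plane, with $|v_n|^2=1-|\theta_n|^2$. Then $|\theta_n\pm v_n|=1$.

For (a), send $\mathbf x_i/\sqrt2$ under each of $\boldsymbol\theta\pm\mathbf v$. The PS adds the two outputs and divides by $\sqrt2$. Since $h_i$ is affine, the result is (1).

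For (b), we use the Komlós bound of Guo, Fang and Lu [18, Theorem 1.1]: any finite family of real vectors of Euclidean norm at most one has a signed sum with all coordinates of modulus less than $3\sqrt{2\pi}$. The vectors $(\overline{g_{i,n}}v_n/A_i)_{i\in[m]}$, viewed in $\mathbb R^{2m}$, have norm at most $\rho$. Hence some choice of signs in $\theta_n\pm v_n$ changes each $h_i$ by at most $6\sqrt\pi\rho A_i\le A_i/(2\sqrt{\Gamma_0})$. ∎

Suppose each personal RIS has $N$ elements of equal strength for its owner, and no other element is stronger for that client. Then $\rho\le\sqrt m/N$ for phase-aligned beams. Part (b) thus applies once $N\ge C'\sqrt m\log^{3/2}m$, for an absolute constant $C'$.

## 5. Worst-Case Results

In place of simulations, we give two families of channels that limit every algorithm. The first uses single reflections and shared elements.

**Theorem 3.** *There is an absolute constant $c>0$ such that $\Gamma^*(m)\ge c\sqrt{\ln m}$.*

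*Proof.* Place the elements at the leaves of a binary tree of depth $D$. For a node $v$, let $a_v$ be the mean of $\boldsymbol\theta$ over the leaves below it. If $v$ is internal, write its children's means as $a_v\pm d_v$.

Let $K=\lceil3\sqrt D\rceil$. For each internal node $v$ of depth $p$ and each integer $|k|\le K$, create a client with
$$
h_{v,k}(\boldsymbol\theta)=d_v-\mathrm j\frac{k}{p+1}a_v .
$$
Its beam is $A$ on the first subtree of $v$, $-A$ on the second, and zero elsewhere, where $A^2=1/(D(2K+1))$. These beams are admissible, and every nominal gain is $A$.

Suppose that $\boldsymbol\theta\in\mathbb C^M$ has $|h_{v,k}|\ge\sqrt2$ for all clients. We show by induction that each depth $p$ contains a node with $|a_v|\ge p$. This is trivial at the root.

Let $v$ be such a node at depth $p<D$, and suppose that both children have means of modulus less than $p+1$. Rotate $\boldsymbol\theta$ so that $a_v\ge0$, and write $d_v=x+\mathrm jy$. Then
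$$
(a_v+|x|)^2+y^2<(p+1)^2 .
$$
Thus $a_v<p+1$, $|x|<1$, and $y^2<2p+1<2D$.

If $p=0$, then $|h_{v,0}|=|d_v|<1$, a contradiction. If $p\ge1$, the points $ka_v/(p+1)$ have spacing in $[1/2,1)$. They extend at least to $\pm K/2$, and $K/2>\sqrt{2D}$. One of them is therefore within $1/2$ of $y$. It gives $|h_{v,k}|^2<5/4$, again a contradiction.

It follows that $\|\boldsymbol\theta\|_\infty\ge D$. By homogeneity, every configuration has $\min_{v,k}|h_{v,k}|\le\sqrt2/D$, so
$$
\Gamma(\boldsymbol\theta)\ge\frac{D}{2(2K+1)}\ge\frac{\sqrt D}{18}.
$$
There are at most $9\sqrt D\,2^D$ clients. Adding isolated clients gives the result for every $m$. ∎

The second family has strictly personal surfaces. It shows that a power of $\ln\Lambda$ is necessary under the assumptions of Theorem 1.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For arbitrarily large $\Lambda$, there is a system of personal surfaces satisfying Assumptions 1 and 2 on the open unit polydisc in which every configuration has $\Gamma\ge(\ln\Lambda)^c$.*

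*Proof.* We use the Bernstein–Walsh theorem [19, Section 6.3] in this form: a function holomorphic near a fixed finite union of disjoint closed discs is approximated uniformly on that union by polynomials of degree $k$, with error exponentially small in $k$.

*A family of centers.* Fix an integer $B$ large enough that the unit disc contains $q\ge(2B)^{3/2}$ disjoint closed discs $D_1,\dots,D_q$ of radius $2/B$. Let $o_a$ be the center of $D_a$. Approximating on slightly larger discs gives a fixed polynomial $T$ with
$$
|T(x)-B(x-o_a)|<1/2,\qquad|T'(x)|\le2B\qquad(x\in D_a).
$$
By Rouché's theorem, $T$ takes every value in the closed unit disc on $D_a'=\{|x-o_a|\le3/(2B)\}$.

Let $n$ be large, $r=(2B)^{-n}$ and $m=1/(2r)$. Write $T^p$ for the $p$-th iterate of $T$. For each word $\mathbf a=(a_0,\dots,a_{n-1})\in[q]^n$, successive preimages give a point $c_{\mathbf a}$ with $T^p(c_{\mathbf a})\in D'_{a_p}$ for all $p<n$.

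If $|x-c_{\mathbf a}|\le r$, induction gives $|T^p(x)-T^p(c_{\mathbf a})|\le(2B)^{p-n}$ and $T^p(x)\in D_{a_p}$ for all $p<n$. Hence the $q^n\ge m^{3/2}$ discs of radius $r$ about the centers $c_{\mathbf a}$ are disjoint.

*A polynomial that rounds to the centers.* Choose polynomials $\chi_a$ approximating the indicator of $D_a$ on $D_1\cup\dots\cup D_q$, with error at most $r^2/(2nq^n)$. Degree $O(n)$ suffices. Define
$$
R(x)=\sum_{\mathbf a}c_{\mathbf a}\prod_{p<n}\chi_{a_p}(T^p(x)).
$$
On the discs of radius $r$, each product differs from the corresponding product of indicators by at most $r^2/q^n$. Therefore
$$
|R(x)-c_{\mathbf a}|\le r^2\qquad\text{whenever }|x-c_{\mathbf a}|\le r. \tag{13}
$$
The degree of $R$ is $e^{O(n)}=m^{O(1)}$. Since $|R|\le2$ on a disc of radius $r$, Bernstein's growth inequality gives $|R(x)|\le2(4/r)^{\deg R}$ for $|x|\le3$.

*A covering.* Put $\delta=m^{-1/5}$, and draw $\beta_1,\dots,\beta_m$ independently and uniformly from the disc of radius $2$. For fixed $i$ and $|x|\le1/4$, the probability that $x$ is within $\delta/(8m)$ of some $\beta_i+c_{\mathbf a}$ is
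$$
\frac{q^n\delta^2}{256m^2}\ge\frac{m^{-9/10}}{256}.
$$
All $m$ translates miss $x$ with probability at most $\exp(-m^{1/10}/256)$. Take a union bound over a $\delta/(8m)$-net of polynomial size. For large $m$, we can then fix the $\beta_i$ so that every $|x|\le1/4$ is within $\delta/(4m)$ of some $\beta_i+c_{\mathbf a}$.

*The channels.* Give client $i$ the single element $\theta_i$, with unit beam and $A_i=1$. Set
$$
x_i=\frac1{4m}\sum_{k\ne i}\theta_k-\beta_i,\qquad h_i(\boldsymbol\theta)=\theta_i+4m\big(x_i-R(x_i)\big).
$$
Then $\partial h_i/\partial\theta_i=1$, which gives Assumption 2. Assumption 1 holds with $\ln\Lambda=m^{C_1}$ for a constant $C_1$.

Given any configuration, apply the covering to $x=\frac1{4m}\sum_k\theta_k$, obtaining $i$ and $\mathbf a$. Then $|x_i-c_{\mathbf a}|\le(1+\delta)/(4m)\le r$. By (13),
$$
|h_i|=4m\,|x-\beta_i-R(x_i)|\le\delta+4mr^2\le2m^{-1/5}.
$$
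Thus $\Gamma\ge m^{2/5}/4\ge(\ln\Lambda)^c$ for a suitable $c>0$ and all large $m$. ∎

Theorem 4 limits what Assumptions 1 and 2 alone can guarantee. It does not claim that a particular circuit (5) realizes these channels.

## 6. Conclusion

We have shown that personal surfaces retain their gains, up to a polylogarithmic factor, under arbitrary cross-links. For single reflections and general admissible beams,
$$
c\,(\ln m)^{1/2}\le\Gamma^*(m)\le C\,(\ln m)^3 .
$$
$\mathsf{ROAM}$ achieves a loss polylogarithmic in the network size and dynamic range using only one-bit feedback, including under multiple reflections.

The bounds are asymptotic. Our constants are not optimized, and they improve on $m$ only for very large networks. We have not determined the exact exponent of $\ln m$, nor whether a constant loss is possible when the surfaces are strictly personal and reflect only once.
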